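# Accelerating Gossip without Memory: A Complex Resistance Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized learning relies on gossip, in which every node repeatedly applies a fixed rule to its own state and those of its neighbors. Olshevsky and Tsitsiklis proved that, for scalar states, every smooth rule of this kind needs $\Omega(n^2)$ rounds on a path with $n$ nodes. They asked how far this bound extends. We show that it fails as soon as the data have two coordinates. On every connected graph, fixed $2\times2$ edge weights compute the exact average in $n-1$ rounds, which is optimal in the worst case. Our main result is a stable version: for every $\varepsilon>0$, fixed bounded weights average in $O(n^{1+\varepsilon})$ rounds and never amplify the disagreement by more than a constant. Neither scheme uses auxiliary variables or a round counter. Some amplification is necessary, since without it the quadratic bound holds in every dimension.

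## 1 Introduction

Gossip averaging is the communication step of decentralized stochastic gradient descent (Lian et al., 2017; Koloskova et al., 2020). A node stores only its current iterate and applies the same update in every round. The price of this simplicity is slow mixing: even optimized weights need order $n^2$ rounds on a path (Boyd et al., 2006), although information can cross it in $n-1$.

Olshevsky and Tsitsiklis (2011) showed that this price is unavoidable for smooth, time-invariant rules with one real number per node. They asked whether the lower bound holds for a wider class of algorithms, and how much is gained when nodes keep more variables. Known accelerations give each node storage beyond the data being averaged, or change the rule from round to round. In learning, however, the data already consist of many numbers, and a fixed rule is free to mix them. **Does the quadratic barrier survive when the data are vectors?**

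We show that it does not. The averaging time is controlled by effective resistance, and on a path resistances add in series. A stable scalar scheme has a positive resistance on every edge, so the total must grow. An edge weight that rotates a pair of coordinates has a *complex* resistance, and **complex resistances can cancel**. The difficulty is to arrange this cancellation while keeping every mode damped.

Our contributions are as follows.

1. We prove that the quadratic bound holds for non-expansive linear gossip in every dimension (Theorem 4.1).
2. We determine the worst-case time for exact averaging with fixed weights. In every even dimension it is $n-1$ (Theorem 4.2).
3. On every graph, we construct fixed weights with averaging time $O(n^{1+\varepsilon})$ and amplification independent of $n$ (Theorem 4.3). This is optimal up to the factor $n^\varepsilon$.
4. We transfer the speedup to decentralized SGD, changing only its mixing matrix (Corollary 4.1).

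All proofs are in Appendix A.

## 2 Background

**Notation.** Let $G$ be a connected undirected graph with $n\ge2$ vertices. Vertex $v$ holds $x_v\in\mathbb R^d$. The orthogonal projector $J$ replaces every $x_v$ by the average, and $x$ is *centered* if $Jx=0$. Unmarked norms are Euclidean or spectral.

**Gossip schemes.** A *scheme* on $G$ is a real matrix $W$ with $d\times d$ blocks such that $W_{uv}=0$ for distinct non-adjacent $u,v$, and $W^t\to J$. The algorithm is $x^{t+1}=Wx^t$, started at the data. Convergence implies $WJ=JW=J$, so the average is preserved in every round.

**Averaging time and overshoot.** Define

$$T(W)=\min\{T:\|W^t-J\|\le\tfrac12\text{ for all }t\ge T\},\qquad M(W)=\sup_{t\ge0}\|W^t-J\|.$$

We have $M(W)\ge1$, with equality exactly when $\|W\|\le1$.

**The quadratic barrier.** For linear rules, the known lower bound gives the following.

**Theorem 2.1** (Olshevsky and Tsitsiklis, 2011). *If $d=1$, every scheme on the path has $T(W)=\Omega(n^2)$, whatever its overshoot.*

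## 3 Gossip via Matrix Conductances

Write $L=I-W$. On a tree, every scheme is an electrical network with matrix conductances, which need not be symmetric matrices.

**Proposition 3.1.** *Let $W$ be a scheme on a tree. For each edge $e=uv$, we have $W_{uv}=W_{vu}=:C_e$, and $C_e$ is invertible. Moreover, $(Lx)_u=\sum_{v\sim u}C_{uv}(x_u-x_v)$. If $x$ is centered and $\psi_e$ is its sum over one side of $e$, then*

$$\langle x,L^{-1}x\rangle=\sum_e\langle\psi_e,C_e^{-1}\psi_e\rangle, \tag{1}$$

*where $L^{-1}$ is the inverse on centered vectors.*

Since $L^{-1}=\sum_{t\ge0}W^t$ on centered vectors, fast averaging with bounded overshoot forces the sum in (1) to be small.

## 4 Complex resistance

**Definition 4.1.** Give each edge of a spanning tree of $G$ a *resistance* $r_e\in\mathbb C\setminus\{0\}$. The associated Laplacian on $\mathbb C^n$ is

$$(Lx)_u=\sum_{v\sim u}\frac{x_u-x_v}{r_{uv}},$$

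where the sum is over tree neighbors.

We identify $\mathbb C$ with $\mathbb R^2$, so each weight is a scaled rotation. For even $d$, we apply the same weights to each pair of coordinates.

**Example 4.1.** On the three-vertex path with weights $c_1,c_2$, the eigenvalues of $L$ on centered vectors solve $\lambda^2-2(c_1+c_2)\lambda+3c_1c_2=0$. With real weights, $W-J$ has spectral radius at least $1/2$. With $c_{1,2}=\frac12\pm\frac{i}{2\sqrt3}$, both roots equal $1$, and $W^2=J$.

We first record the limits that hold in every dimension.

**Theorem 4.1.** *Let $W$ be a scheme in any dimension $d$.*

1. *On the path, $T(W)\ge3(n-1)/8$.*
2. *On the star, $T(W)\ge(n-1)/(4M(W)+4)$.*
3. *On the path, if $M(W)=1$, then $T(W)\ge n^2/(2\pi^2)$.*

The third statement covers every symmetric scheme. Once overshoot is allowed, Example 4.1 extends to all graphs, by an inverse eigenvalue theorem of Friedland (1975).

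**Theorem 4.2.** *For even $d$, every connected graph has a scheme with $W^{n-1}=J$. On the path, no scheme has $W^t=J$ with $t<n-1$.*

Theorem 4.2 gives no control of the weights or the intermediate iterates. Such control is essential in stochastic optimization, where new noise enters in every round. Our main result provides it.

**Theorem 4.3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For even $d$, every connected graph on $n$ vertices has a scheme satisfying*

$$\|W^t-J\|\le C_\varepsilon\exp\!\Big(-\frac{t}{C_\varepsilon n^{1+\varepsilon}}\Big)\quad\text{for all }t\ge0,$$

*and $\sum_{v\ne u}\|W_{uv}\|\le1$ for every vertex $u$.*

**The construction on a path.** Fix a small absolute constant $\eta\le1/100$ and then a large absolute constant $C_0$. For a large integer $p$, put

$$\Lambda=C_0\log p,\qquad K=\Lambda^2\le p/2.$$

For $a\in\{1,\dots,p\}$ and $t\in[0,p]$, define

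$$\alpha(a)=\frac{(-1)^{a+1}}2\Big(1+\frac{\eta(a-1/2)}p\Big),\qquad\gamma(t)=\frac1{1+p-t}-\frac1{1+t}.$$

Consider the path with $\ell=p^m$ vertices, and let $t_k(j)=\big((j-\frac12)\bmod p^{k+1}\big)/p^k$. Edge $j$ joins vertices $j$ and $j+1$ and receives the resistance

$$r_j=H_{j+1}-H_j,\qquad H_j=\sum_{k=0}^{m-1}K^k\Big(i\,\alpha(\lceil t_k(j)\rceil)+\theta\,\gamma(t_k(j))\Big). \tag{2}$$

Here $\theta>0$ is small and depends only on $p$.

The *level* of edge $j$ is the largest $l$ with $p^l\mid j$. Since $\alpha(a+1)-\alpha(a)=(-1)^a(1+\eta a/p)$, an edge of level $l$ satisfies

$$|r_j|\ge|\operatorname{Im}r_j|\ge K^l-2\sum_{k<l}K^k\ge K^l/2. \tag{3}$$

Every edge therefore has resistance of modulus at least $1/2$. Nevertheless, the total resistance of any interval is $O(K^m)=O(\ell^{\log K/\log p})$, and this exponent tends to zero as $p$ grows.

**Proposition 4.1.** *There are $\theta,\theta_1\in(0,\frac12)$ and $C_p$, depending only on $p$, such that the Laplacian of (2) has the following property for every $m\ge0$. Let $\lambda\ne0$ satisfy $\operatorname{Re}\lambda\le\theta_1|\lambda|$ or $|\lambda|\le(pK)^{-m}$. Then $L-\lambda$ is invertible, and $E=(L-\lambda)^{-1}(I-J)$ satisfies*

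$$\|E\|_{2\to2}\le\frac{C_p}{|\lambda|},\qquad\|E\|_{1\to2}\le C_p\sqrt{\frac{K^m}{|\lambda|}},\qquad\|E\|_{1\to\infty}\le C_pK^m.$$

Theorem 4.3 follows by cutting a spanning tree into such paths and joining them with small positive conductances.

**Remark 4.1** (The two profiles). The imaginary part of (2) creates undamped oscillations. At a given frequency, edges of the next level reflect them, which divides the path into weakly coupled blocks. The real part puts positive resistance inside each block and compensates with negative resistance on the reflecting edges, where little current flows. The slope $\eta$ prevents an oscillation from concentrating in the middle of a block, where the damping is weak.

We now apply the theorem to learning. Let $f=\frac1n\sum_vf_v$ be bounded below, where each $f_v$ is $L_f$-smooth and $\frac1n\sum_v\|\nabla f_v-\nabla f\|^2\le\zeta^2$ everywhere. Assume that, conditionally on the past, the stochastic gradients $g_v^t$ are independent and unbiased, with variance at most $\sigma^2$.

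**Corollary 4.1.** *Let $W$ be the scheme of Theorem 4.3, and put $M=C_\varepsilon$ and $\tau=C_\varepsilon n^{1+\varepsilon}$. Run $x^{t+1}=W(x^t-\delta g^t)$ from a common initial point, with $0<\delta\le1/(4L_fM\tau)$. The averages $\bar x^t$ satisfy*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2\le C\Big(\frac{f(\bar x^0)-\inf f}{\delta T}+\frac{L_f\delta\sigma^2}n+L_f^2\delta^2M^2(\tau\sigma^2+\tau^2\zeta^2)\Big).$$

For fixed problem constants and $\delta=\sqrt{n/T}$, this gives the rate $O(1/\sqrt{nT})$ once $T\gtrsim n^3\tau^4\asymp n^{7+4\varepsilon}$. With scalar weights on the path, the same bound requires $T\gtrsim n^{11}$.

> **Conclusion.** In even dimension, the worst-case averaging time of fixed-weight gossip is at least quadratic without overshoot, $O(n^{1+\varepsilon})$ with constant overshoot, and $\Theta(n)$ with unrestricted overshoot.

## 5 Related work

**Weight design.** Xiao and Boyd (2004) optimize fixed scalar weights, and Boyd et al. (2006) find the fastest symmetric chain on the path. These schemes are subject to Theorem 2.1. To our knowledge, no subquadratic worst-case bound was known for memoryless, time-invariant averaging.

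**Memory and schedules.** Acceleration is known through lifted chains (Chen et al., 1999; Diaconis et al., 2000) and Chebyshev recursions (Scaman et al., 2017). Olshevsky (2017) obtains linear time on every fixed graph using momentum. These methods enlarge the state. Time-varying weights give exact averaging within twice the radius of the graph (see Hendrickx et al., 2014), but nodes must follow a common schedule.

**Matrix weights.** Matrix-valued resistances appear in estimation from relative measurements (Barooah and Hespanha, 2008) and in the spectral theory of cellular sheaves (Hansen and Ghrist, 2019). The Laplacians there are symmetric, so averaging schemes built from them fall under Theorem 4.1(3). Lin et al. (2014) stabilize complex Laplacians for formation control by diagonal scaling at the vertices. Theorem 4.2 scales the edges instead, which preserves the average.

**Techniques.** Our proof adapts two classical ideas for damped waves: multiplier identities that control interior energy by boundary energy, and testing stability through the resolvent. The passage from resolvent bounds to bounded powers is the standard argument for Ritt operators (Nagy and Zemánek, 1999). We also use the heavy-path decomposition of Sleator and Tarjan (1983).

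## 6 Conclusions

The quadratic lower bound for memoryless gossip depends on the data being scalar. Mixing two coordinates gives nearly linear time on every graph, with bounded weights and bounded overshoot.

**Future work.** We do not know whether constant overshoot is compatible with time $O(n)$.

**Limitations.** The graph must be fixed and known when the weights are chosen. Our constants are large, and we make no claim about speed on small networks. Odd dimensions require one padding coordinate. We do not address the separate question of Olshevsky and Tsitsiklis about non-smooth scalar rules.

## A Proofs

Throughout, $c,C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute. They do not depend on $C_0$ once it is large. The constants $c_p,C_p$ may depend on $p$, but not on the length of the path or the scale considered.

### A.1 Lower bounds and exact averaging

**Proof of Proposition 3.1.** Let $S$ be the side of $e=uv$ containing $u$. The block rows of $L$ indexed by $S$ sum to zero, as do its block columns indexed by $S$. Subtracting these identities gives $W_{uv}=W_{vu}$. The formula for $L$ then follows from its zero row sums.

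If $C_ea=0$, then $W$ fixes $\mathbf 1_S\otimes a$, and $W^t\to J$ forces $a=0$. Finally, if $Lz=x$, summing over $S$ gives $C_e(z_u-z_v)=\psi_e$. Summation by parts gives $\langle x,z\rangle=\sum_e\langle\psi_e,z_u-z_v\rangle$, which is (1). ∎

**Proof of Theorem 4.1.** (1) Let $x$ equal a unit vector on the left half and its negative on the right half, with zero in the middle if $n$ is odd. After $t$ rounds, at most $2t$ of the nonzero entries have changed. Hence $\|W^tx\|^2\ge\|x\|^2-2t$, and the claim follows from $\|x\|^2\ge n-1$.

(2) If $o$ is the center, then $\operatorname{tr}L=2\operatorname{tr}(I-W_{oo})\le2(M(W)+1)d$. The centered subspace has dimension $(n-1)d$. So $W-J$ has spectral radius at least $1-2(M(W)+1)/(n-1)$. Bernoulli's inequality gives the claim.

(3) Apply $\|Wx\|\le\|x\|$ to $x=\mathbf 1_S\otimes a$. This gives $\langle a,C_ea\rangle\ge\|C_ea\|^2$, that is, $\langle\psi,C_e^{-1}\psi\rangle\ge\|\psi\|^2$ for every $\psi$.

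Now take a unit eigenvector $x$ of the unweighted path Laplacian with eigenvalue $4\sin^2(\pi/2n)$. Applying (1) to both Laplacians gives

$$\langle x,L^{-1}x\rangle\ge\sum_e\|\psi_e\|^2=\frac1{4\sin^2(\pi/2n)}\ge\frac{n^2}{\pi^2}.$$

On the other hand, $\|L^{-1}\|\le\sum_{t\ge0}\|W^t-J\|\le2T(W)$. ∎

**Proof of Theorem 4.2.** We use the following theorem of Friedland (1975). If all principal minors of a square complex matrix $A$ are nonzero, then for every prescribed multiset of eigenvalues there is a complex diagonal matrix $D$ such that $DA$ has that spectrum.

Let $B$ be the $n\times(n-1)$ incidence matrix of a spanning tree. Since $B^\top B$ is positive definite, we can choose $D$ so that every eigenvalue of $DB^\top B$ equals $1$. Put $L=BDB^\top$. Then $LB=B(DB^\top B)$, and $B$ maps $\mathbb C^{n-1}$ bijectively onto the centered vectors. Thus $(I-L)^{n-1}$ vanishes on centered vectors and fixes constant ones.

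On the path, $(W^t)_{1n}=0$ for $t<n-1$, which gives the lower bound. ∎

### A.2 The equation on one block

Consider the path (2). Fix a scale $0\le k<m$, and put $q=p^k$ and $N=pq$. Divide the path into *blocks* of $N$ consecutive vertices, and each block into $p$ *cells* of $q$ vertices. Edges between blocks are called *walls*. They have level at least $k+1$.

Suppose $(L-\lambda)x=f$, and set

$$y_j=iK^k\frac{x_j-x_{j+1}}{r_j},\qquad\omega=i\lambda K^kq,\qquad s=iK^kf,$$

with $y=0$ at both ends of the path. Number the vertices of one block $1,\dots,N$, so that $y_0$ and $y_N$ are its boundary currents. The equation becomes

$$y_j-y_{j-1}=\frac\omega qx_j+s_j,\qquad x_{j+1}-x_j=-(w_{j+1}-w_j)y_j,$$

where $w_j=H_j/(iK^k)$ up to an additive constant.

The $\alpha$-terms of scales above $k$ are constant on the block. Since $|\gamma|\le1$, $|\gamma'|\le2$ and $K\le p/2$, we can choose the constant so that

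$$w_j=w_j^\circ+O(\theta K),\qquad w_j^\circ=\sum_{l\le k}K^{l-k}\alpha(\lceil t_l(j)\rceil),\qquad|w_j^\circ|\le1. \tag{4}$$

Put $z_0=x_1+w_1y_0$, $z_j=x_j+w_jy_j$ for $j\ge1$, and $\xi_j=(z_j,y_j)$. Then

$$x_j=z_{j-1}-w_jy_{j-1},\qquad\xi_j=\xi_{j-1}+\Big(\frac\omega qx_j+s_j\Big)(w_j,1). \tag{5}$$

This form involves $w$ but not its increments, which makes our estimates uniform in $q$.

Call a real solution of (5) *undamped* if $w=w^\circ$, $s=0$ and $\omega$ is real. Each step is then the identity plus a nilpotent matrix of norm at most $2|\omega|/q$. Consequently, for all $j,j'$,

$$|\xi_j-\xi_{j'}|\le\big(e^{2|\omega||j-j'|/q}-1\big)|\xi_{j'}|. \tag{6}$$

Reversing the block and changing the signs of $y$ and $w$ preserves (5). Estimates near the left end therefore have counterparts near the right end.

### A.3 Two estimates for undamped solutions

Let $\mathcal E_a=\max\{|\xi_j|^2:(a-1)q\le j\le aq\}$.

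**Lemma A.1.** *Every undamped solution with $0<|\omega|\le\Lambda$ satisfies*

$$\sum_{a=1}^p\mathcal E_a\le Cp(1+\omega^2)\big(|\xi_0|^2+|\xi_N|^2\big).$$

*If $|\omega|\le1$, then also $|\xi_j|\asymp|\xi_0|$ for all $j$.*

**Proof.** If $|\omega|\le1/p$, both claims follow from (6). Assume $|\omega|>1/p$.

*Crossing one cell.* In cell $a$, the function $w^\circ-\alpha(a)$ is bounded by $2/K$ and does not depend on $a$. Put $X=z-\alpha(a)y$ and $\nu=|\omega|/K\le1/\Lambda$.

In the coordinates $(X,y/K)$, each step is the identity plus a nilpotent matrix of norm $O(\nu/q)$ with lower-left entry $\omega/(qK)$. Any partial product is the identity, plus the sum of these traceless matrices, plus $O(\nu^2)$. Hence the transfer matrix $\Phi$ of a cell, in the coordinates $(X,y)$, is independent of $a$ and satisfies

$$\det\Phi=1,\quad\chi:=\operatorname{tr}\Phi=2+O(\nu^2),\quad F:=\Phi_{21}=\omega(1+O(\nu)),\quad\Phi_{22}=1+O(\nu).$$

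If $(X_{\rm in},y_{\rm in})$ is the entering state, then throughout the cell

$$x_j,\,X_j=X_{\rm in}+O\big(\nu|X_{\rm in}|+|y_{\rm in}|/K\big),\qquad|y_j|\le C\big(|y_{\rm in}|+|\omega X_{\rm in}|\big). \tag{7}$$

For $C_0$ large, $|F|\ge1/(2p)$ and $|\chi-2|\le\eta\min(1,F^2)$.

*A three-term recursion.* Let $Y_a=y_{aq}$. On passing from cell $a$ to cell $a+1$, the coordinate $X$ decreases by $(\alpha(a+1)-\alpha(a))Y_a$. Applying $\Phi$ forwards and $\Phi^{-1}$ backwards gives, for $1\le a<p$,

$$Y_{a+1}+Y_{a-1}=V_aY_a,\qquad V_a=\chi-F(-1)^a(1+\eta a/p). \tag{8}$$

Put $e_a=(Y_a-Y_{a-1})^2+F^2(Y_a^2+Y_{a-1}^2)$. From $Y_a=FX_{\rm in}+\Phi_{22}Y_{a-1}$ and (7), we get $\mathcal E_a\asymp e_a/F^2$. Also $\mathcal E_1\le C(1+\omega^2)|\xi_0|^2$, and likewise at the right end. For the first claim, it therefore suffices to prove

$$\sum_ae_a\le Cp(e_1+e_p). \tag{9}$$

*The case $|F|\ge5/2$.* The $V_a$ alternate in sign and have modulus at least $0.4$. Multiply (8) by $(-1)^aY_a$ and sum. The left side telescopes, so

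$$0.4\sum_{a=1}^{p-1}Y_a^2\le|Y_0Y_1|+|Y_{p-1}Y_p|.$$

Since $e_a\asymp F^2(Y_a^2+Y_{a-1}^2)$ in this case, (9) follows.

*The case $|F|<5/2$.* Here $V_a=2+O(|F|)$, so $e_{a+1}\asymp e_a$. Define $V_0,V_p$ by the formula in (8), and let

$$Q_a=V_{a-1}Y_{a-1}^2+V_aY_a^2-V_{a-1}V_aY_{a-1}Y_a.$$

By (8), $Q_{a+1}-Q_a=-(V_{a+1}-V_{a-1})Y_{a-1}Y_{a+1}$. Consider the indices $1\le a\le p-2$ with $F(-1)^a>0$. For these,

$$Q_{a+2}-Q_a=-\frac{2\eta}p|F|P_a,\qquad P_a=Y_a^2-Y_{a+1}^2-(V_{a+1}-V_a)Y_aY_{a+1}. \tag{10}$$

Put $\varphi=|F|(1+\eta a/p)$, $D=Y_{a+1}-Y_a$ and $S=\varphi(Y_a+Y_{a+1})/2$. Then $D^2+S^2\asymp e_{a+1}$. Because $1/p\le2|F|$, we have $V_a=2-\varphi+O(\eta F^2)$ and $V_{a+1}=2+\varphi+O(\eta F^2)$. Up to errors $O(\eta)e_{a+1}$, each of $Q_a,Q_{a+1},Q_{a+2}$ therefore equals

$$(S+D)^2+(1-\varphi^2/4)D^2, \tag{11}$$

and $|F|P_a$ equals $-2SD-2S^2+\varphi^2D^2/2$. Hence

$$|F|P_a+3Q_a=(S+2D)^2+(2-\varphi^2/4)D^2+O(\eta)e_{a+1}\ge ce_{a+1},$$

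since $\varphi\le2.6$ and $\eta$ is a sufficiently small absolute constant. Substituting in (10) gives

$$Q_{a+2}\le(1+6\eta/p)Q_a-(c\eta/p)e_{a+1}.$$

Divide by the successive powers of $1+6\eta/p$, which are bounded, and sum. The two remaining $Q$-terms are $O(e_1+e_p)$. As consecutive $e_a$ are comparable, this proves (9).

Finally, suppose $|\omega|\le1$. Then (11) is uniformly positive definite, so $Q_a\asymp e_{a+1}$. By (10), $Q_{a+2}=(1+O(1/p))Q_a$. All the $e_a$ are thus comparable, and (6) within each cell gives the second claim. ∎

Next define

$$\widehat g_j=\sum_{l\le k}K^{l-k}\gamma(t_l(j)),\qquad A=-\sum_{j=1}^N\widehat g_j\big(|y_j|^2-|y_{j-1}|^2\big),\qquad U=\frac1N\sum_{j=1}^{N-1}|y_j|^2.$$

The form $A$ is the dissipation on the block due to scales at most $k$.

**Lemma A.2.** *Let $\omega$ be real with $1/(p\Lambda)\le|\omega|\le\Lambda$. There is $b\in[c_p,C_p]$, depending only on $p$ and $\omega$, such that every undamped solution satisfies*

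$$A\ge b\Big(x_1^2+x_N^2-\frac{K^2}{100}(y_0^2+y_N^2)\Big). \tag{12}$$

*If $|\omega|\ge1$, then $b\ge c$. If $|\omega|\le1$, then $KU\ge c(x_1^2+x_N^2)$.*

**Proof.** For a small absolute constant $c_0$, put

$$t_*=\max\{1,\min\{p,\lfloor c_0/|\omega|\rfloor\}\},\qquad\beta=|\omega|t_*.$$

Then $\beta\ge\max(|\omega|,1/\Lambda)$. Moreover, $1/t_*\le C|\omega|$ unless $t_*=p$.

For $j\le t_*q$, we have $|x_j-x_1|\le|x_1|/2+C|y_0|$. This follows from (7) if $t_*=1$, and from (6) otherwise. Summing the equation for $y$ gives

$$y_j-y_0=\frac{\omega j}q(x_1+\rho_j),\qquad|\rho_j|\le\frac{|x_1|}2+C|y_0|\qquad(j\le t_*q). \tag{13}$$

*Scale $k$.* Put $v_j=1/(1+(j-\frac12)/q)$ for $j\le N$, and $v_{N+1}=0$. By summation by parts, the term $-1/(1+t)$ of $\gamma$ contributes

$$A_{\rm left}=\sum_{j=1}^N(v_j-v_{j+1})(y_j^2-y_0^2).$$

The weights are positive. They are comparable to $q^{-1}(1+j/q)^{-2}$ for $j<N$, and to $1/p$ for $j=N$. Therefore

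$$\sum_{j\le t_*q}(v_j-v_{j+1})\frac{j^2}{q^2}\asymp t_*,\qquad\sum_{j\le t_*q}(v_j-v_{j+1})\frac jq\le C\log p,\qquad\sum_{j>t_*q}(v_j-v_{j+1})\le C|\omega|.$$

For $j\le t_*q$, insert (13) into $y_j^2-y_0^2=(y_j-y_0)^2+2y_0(y_j-y_0)$. For larger $j$, use $y_j^2-y_0^2\ge-y_0^2$. We obtain

$$\frac{A_{\rm left}}{|\omega|}\ge c\beta x_1^2-C\beta y_0^2-C(\log p)\big(|x_1y_0|+y_0^2\big).$$

Now apply Young's inequality and $(\log p)/\beta\le\Lambda\log p=K/C_0$. This gives

$$A_{\rm left}\ge|\omega|\beta\Big(cx_1^2-\frac{CK^2}{C_0^2}y_0^2\Big).$$

The other term of $\gamma$ gives the same bound at the right end.

*Finer scales.* For $l<k$, the mean of $|\gamma(t_l(j))|$ over a cell is at most $C(\log p)/p$. In cell $a$, we have $|y_j^2-y_{j-1}^2|\le C|\omega|\mathcal E_a/q$. By Lemma A.1, the finer scales together contribute at most

$$\frac{C|\omega|\log p}{pK}\sum_a\mathcal E_a\le C|\omega|\frac{(1+\omega^2)\log p}K\big(|\xi_0|^2+|\xi_N|^2\big)$$

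in absolute value. Since $1+\omega^2\le2\Lambda\beta$, the fraction on the right is at most $2\beta/C_0$. Also $|\xi_0|^2+|\xi_N|^2\asymp x_1^2+x_N^2+y_0^2+y_N^2$.

For $C_0$ large, (12) follows with $b=c|\omega|\beta$. In particular, $b\ge c$ when $|\omega|\ge1$.

*The bound on $U$.* Let $|\omega|\le1$. Equation (5) implies

$$z_jy_j-z_{j-1}y_{j-1}=\frac\omega q\,x_j\big(x_j+w_j(y_j+y_{j-1})\big).$$

Choose $1\le j_1\le N/3$ and $2N/3\le j_2<N$ with $y_{j_1}^2,y_{j_2}^2\le CU$. Sum the identity over $j_1<j\le j_2$ and divide by $p\omega$. Using $|\xi_j|\asymp|\xi_0|$ and $p|\omega|\ge1/\Lambda$, we get

$$c|\xi_0|^2\le\frac1N\sum_{j_1<j\le j_2}(x_j^2+y_j^2)\le CU+C\Lambda|\xi_0|\sqrt U.$$

Hence $x_1^2+x_N^2\le C|\xi_0|^2\le CKU$. ∎

The undamped equation has real coefficients. By taking real and imaginary parts, Lemma A.2 also holds for its complex solutions, with squared moduli.

### A.4 Proof of Proposition 4.1

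If $m=0$, then $L=0$ and $E=0$. Assume $m\ge1$.

**Large $\lambda$.** By (3), $\|L\|\le8$. For $|\lambda|\ge\Lambda$, a Neumann series gives $\|E\|_{2\to2}\le2/|\lambda|$. This implies all three bounds.

**Small $\lambda$.** Suppose $Lx=f$ with $f$ centered, and put $\psi_j=\sum_{j'\le j}f_{j'}$. Then $x_j+H_j\psi_j-\sum_{j'\le j}H_{j'}f_{j'}$ is constant in $j$. Since $|H_j|\le CK^{m-1}$, the matrix $E_0=L^{-1}(I-J)$ satisfies $\|E_0\|_{1\to\infty}\le CK^{m-1}$.

If $|\lambda|\le\Lambda(pK)^{-m}$, then $|\lambda|\ell K^{m-1}\le1/\Lambda$. The series $E=\sum_{t\ge0}\lambda^tE_0^{t+1}$ therefore converges, with $\|E\|_{1\to\infty}\le CK^{m-1}$. The other two bounds follow from $\|E\|_{1\to2}\le\sqrt\ell\,\|E\|_{1\to\infty}$ and $\|E\|_{2\to2}\le\ell\,\|E\|_{1\to\infty}$.

**Intermediate $\lambda$.** Choose $0\le k<m$ with

$$\Lambda(pK)^{-k-1}\le|\lambda|\le\Lambda(pK)^{-k}.$$

Equivalently, $1/(p\Lambda)\le|\omega|\le\Lambda$. Let $(L-\lambda)x=f$, and define

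$$\mathcal X^2=\sum_{\rm blocks}\big(|x_1|^2+|x_N|^2\big),\qquad\mathcal S^2=\sum_{\rm blocks}\Big(\sum_{j=1}^N|s_j|\Big)^2.$$

We will prove that $\mathcal X\le C_p\mathcal S$.

*Step 1: currents through walls.* By (3), a wall of level $l$ carries a current

$$|y_j|\le2K^{k-l}|x_j-x_{j+1}|. \tag{14}$$

Hence $\sum_{\rm blocks}(|y_0|^2+|y_N|^2)\le16K^{-2}\mathcal X^2$. Gronwall's inequality in (5) now gives

$$\sum_{\rm blocks}\max_j\big(|\xi_j|^2+|x_j|^2\big)\le C_p(\mathcal X^2+\mathcal S^2). \tag{15}$$

*Step 2: the energy identity.* Put $\mathcal D=\theta^{-1}K^{-k}\sum_j(\operatorname{Re}r_j)|y_j|^2$, where the sum is over the whole path. Taking the real part of $x^*Lx=\lambda\|x\|^2+x^*f$ gives

$$\theta\mathcal D\le\frac{\operatorname{Re}\lambda}{|\lambda|}\cdot\frac{|\omega|\,\|x\|^2}q+C_p(\mathcal X+\mathcal S)\mathcal S. \tag{16}$$

By summation by parts, the scales at most $k$ contribute exactly $\sum_{\rm blocks}A$ to $\mathcal D$.

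Since $\gamma$ is increasing, a scale $k'>k$ contributes negatively only on edges of level greater than $k'$. At an edge of level $l\ge k+2$, these negative terms have total modulus at most

$$4K^{l-1-k}|y_j|^2\le32K^{-3}\big(|x_j|^2+|x_{j+1}|^2\big),$$

by (14). Call a block *marked* if it touches such an edge. On a marked block, $t_{k+1}$ lies within distance $1$ of $0$ or $p$, so $\gamma'\ge1/4$ there. Scale $k+1$ thus contributes at least $KU/4$ on the interior edges of that block. Altogether,

$$\mathcal D\ge\sum_{\rm blocks}A+\sum_{\rm marked}\Big(\frac K4U-32K^{-3}\big(|x_1|^2+|x_N|^2\big)\Big). \tag{17}$$

*Step 3: near the imaginary axis.* Suppose $|\operatorname{Re}\lambda|\le\theta_0|\lambda|$ and $\theta\le\theta_0$, where $\theta_0$ will depend only on $p$. Then $\omega$ is within $2\Lambda\theta_0$ of a real number $\omega_0=\pm|\omega|$.

On each block, compare $\xi$ with the undamped solution $\xi^\circ$ that has frequency $\omega_0$ and the same initial value. By (4), (5) and Gronwall's inequality,

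$$\max_j\big(|\xi_j-\xi_j^\circ|+|x_j-x_j^\circ|\big)+\sum_j\big|(y_j-y_{j-1})-(y_j^\circ-y_{j-1}^\circ)\big|\le C_p\Big(\theta_0|\xi_0|+\sum_j|s_j|\Big).$$

The function $\widehat g$ is bounded, and $|y_j|^2-|y_{j-1}|^2=\operatorname{Re}[(y_j-y_{j-1})\overline{(y_j+y_{j-1})}]$. Therefore the inequalities of Lemma A.2 hold for $\xi$, with errors whose sum over all blocks is at most $C_p(\theta_0\mathcal X^2+\mathcal X\mathcal S+\mathcal S^2)$.

Up to these errors, (12) and Step 1 give $\sum A\ge0.84\,b\mathcal X^2$. If $|\omega|\ge1$, then $b\ge c$, so the negative terms in (17) total at most $b\mathcal X^2/4$. If $|\omega|\le1$, each is absorbed by the corresponding $KU/4$. Fixing $\theta_0$ sufficiently small, we obtain

$$\mathcal D\ge c_p\mathcal X^2-C_p\mathcal S^2.$$

Suppose also that $\operatorname{Re}\lambda\le\theta_1|\lambda|$. Then (15) and (16) give

$$\theta c_p\mathcal X^2\le\theta_1C_p\mathcal X^2+C_p(\mathcal X+\mathcal S)\mathcal S. \tag{18}$$

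*Step 4: the rest of the left half-plane.* Suppose $\operatorname{Re}\lambda\le-\theta_0|\lambda|$. On one block, put $\mu=\sum_j(|x_j|/q+|s_j|)$. By (5), $|\xi_j-\xi_0|\le C_p\mu$ throughout the block.

Each of the first two cells contains a vertex with $|x_j|\le\mu$, and there $|z_0-w_jy_0|\le C_p\mu$. For small $\theta$, the two values of $w_j$ differ by at least $1/2$. Hence $|\xi_0|\le C_p\mu$. Summing over blocks gives

$$\mathcal X^2\le C_p\big(\|x\|^2/q+\mathcal S^2\big).$$

By (5), (15) and (17), we also have $\mathcal D\ge-C_p(\mathcal X^2+\mathcal S^2)$. Thus (16) yields

$$\theta_0c_p\mathcal X^2\le\theta C_p\mathcal X^2+C_p(\mathcal X+\mathcal S)\mathcal S. \tag{19}$$

*Step 5: conclusion.* The constants in (18) and (19) do not depend on $\theta$ or $\theta_1$. Choose $\theta$ small relative to $\theta_0$, and then $\theta_1$ small relative to $\theta$. In both cases we get $\mathcal X\le C_p\mathcal S$. By (15),

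$$\sum_{\rm blocks}\max_j|x_j|^2\le C_pK^{2k}\sum_{\rm blocks}\Big(\sum_j|f_j|\Big)^2.$$

So $L-\lambda$ is invertible. Its inverse has $1\to\infty$, $1\to2$ and $2\to2$ norms at most $C_pK^k$, $C_pK^k\sqrt N$ and $C_pK^kN$, respectively. Finally, $K^kN=p|\omega|/|\lambda|\le C_p/|\lambda|$, and $I-J$ has norm at most $2$ on $\ell^1$ and on $\ell^2$. The three bounds follow. ∎

### A.5 Proof of Theorem 4.3

Choose $p$ so large that $K\le p^{\varepsilon/2}$, and put $Z=n^{\varepsilon/2}$.

**The weights.** Root a spanning tree. Join each non-leaf vertex to a child with the largest subtree. This partitions the tree into paths, and any route to the root meets at most $1+\log_2n$ of them.

Using base-$p$ expansions, cut each path into at most $p(1+\log_pn)$ *pieces* whose sizes are powers of $p$. Call the tree edges between pieces *connectors*. Any route to the root uses at most $h=p(1+\log_2n)^2$ connectors.

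Give each piece the resistances (2). Let $L_0$ be the direct sum of their Laplacians, and let $J_0$ average within each piece. Give a connector $e$ the positive conductance

$$c_e=\frac{\kappa n_e}{nZ},$$

where $n_e$ is the number of vertices below $e$, and $\kappa\le1/4$ will depend only on $p$. Let $B$ have one column for each connector, equal to $\sqrt{c_e}$ times its incidence vector. Put $L=L_0+BB^\top$.

A piece has at most one connector above it, and the subtrees below its other connectors are disjoint. Its connectors therefore have total conductance at most $2\kappa/Z$. It follows that $\|L\|\le9$. By Cauchy–Schwarz, every vector $a$ satisfies

$$\sum_{\text{pieces }P}\|(Ba)|_P\|_1^2\le\frac{4\kappa}Z\|a\|^2. \tag{20}$$

If $x_0$ is centered and constant on pieces, then

$$\|x_0\|^2\le\sum_v|x_0(v)-x_0({\rm root})|^2\le h\sum_{e=uv}n_e|x_0(u)-x_0(v)|^2=\frac{\tau_0}2\|B^\top x_0\|^2, \tag{21}$$

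where $\tau_0=2hnZ/\kappa$.

**The resolvent.** Let $\lambda\ne0$ satisfy $\operatorname{Re}\lambda\le\theta_1|\lambda|$ or $|\lambda|\le1/\tau_0$. Every piece has $K^m\le Z$ and $(pK)^m\le\tau_0$, so Proposition 4.1 applies to it. The matrix $E=(L_0-\lambda)^{-1}(I-J_0)$ is complex symmetric, and (20) gives

$$\|E\|\le\frac{C_p}{|\lambda|},\qquad\|EB\|=\|B^\top E\|\le\frac{C_p}{\sqrt{|\lambda|}},\qquad\|B^\top EB\|\le C_p\kappa.$$

Let $x$ be centered. Put $f=(L-\lambda)x$, $x_0=J_0x$ and $a=B^\top x$. Then

$$x-x_0=E(f-Ba),\qquad-\lambda x_0+J_0Ba=J_0f.$$

For small $\kappa$, the first identity gives $a=(I+\Delta)(B^\top x_0+B^\top Ef)$ with $\|\Delta\|\le C_p\kappa$. Taking the inner product of the second identity with $x_0$ gives

$$\Big|\|B^\top x_0\|^2-\lambda\|x_0\|^2\Big|\le\|x_0\|\|f\|+C_p\kappa\|B^\top x_0\|^2+C_p\|B^\top x_0\|\frac{\|f\|}{\sqrt{|\lambda|}}.$$

The left side is at least $\frac13(\|B^\top x_0\|^2+|\lambda|\|x_0\|^2)$. This follows from $\operatorname{Re}\lambda\le|\lambda|/2$ in the first case, and from (21) in the second.

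Fixing $\kappa$ sufficiently small, we obtain $\|x_0\|\le C_p\|f\|/|\lambda|$ and $\|a\|\le C_p\|f\|/\sqrt{|\lambda|}$. Therefore, on centered vectors,

$$\|(L-\lambda)^{-1}\|\le C_p/|\lambda|. \tag{22}$$

**The powers.** Set $W=I-(\theta_1/10)L$. By (3), the off-diagonal weights at each vertex have total modulus at most $1$. By (22), the spectrum of $L$ on centered vectors lies in the interior of

$$\Omega=\{\lambda:\operatorname{Re}\lambda\ge\theta_1|\lambda|,\ 1/\tau_0\le|\lambda|\le10\}.$$

The bound (22) holds on all of $\partial\Omega$, using $\|L\|\le9$ on the outer arc. On $\Omega$, we have $|1-\theta_1\lambda/10|^2\le1-\theta_1^2|\lambda|/10$. For $t\ge\tau_0$, Cauchy's formula gives

$$\|W^t-J\|\le C_p\int_{\partial\Omega}e^{-c_pt|\lambda|}\frac{|d\lambda|}{|\lambda|}\le C_pe^{-c_pt/\tau_0}.$$

For $1\le t<\tau_0$, start the two rays of the contour at radius $1/t$, and join them by the arc of that radius passing to the left of the origin. On this arc, (22) holds and $|1-\theta_1\lambda/10|^t\le e$. The rays contribute at most $C_p\int_{1/t}^\infty e^{-c_ptr}\,dr/r\le C_p$. Hence $\|W^t-J\|\le C_p$ in this range.

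Since $\tau_0\le C_\varepsilon n^{1+\varepsilon}$, the theorem follows. ∎

### A.6 Proof of Corollary 4.1

We follow the argument of Lian et al. (2017), using only the bound on $\|W^t-J\|$. Since the initial iterates agree,

$$x^t-Jx^t=-\delta\sum_{s<t}(W^{t-s}-J)g^s.$$

Split $g^s$ into its conditional mean $\bar g^s$ and a martingale difference. The martingale terms are orthogonal in expectation, and

$$\|(I-J)\bar g^s\|^2\le2n\zeta^2+2L_f^2\|x^s-Jx^s\|^2.$$

Put $\Xi=\frac1{nT}\sum_{t<T}\mathbb E\|x^t-Jx^t\|^2$. Cauchy–Schwarz and $\sum_{j\ge1}e^{-j/\tau}\le\tau$ give

$$\Xi\le2\delta^2M^2\big(\tau\sigma^2+2\tau^2\zeta^2+2\tau^2L_f^2\Xi\big).$$

The restriction on $\delta$ implies $\Xi\le C\delta^2M^2(\tau\sigma^2+\tau^2\zeta^2)$.

Because $JW=J$, the average moves by $-\frac\delta n\sum_vg_v^t$. Smoothness and $\delta\le1/L_f$ then give

$$\mathbb Ef(\bar x^{t+1})\le\mathbb Ef(\bar x^t)-\frac\delta2\mathbb E\|\nabla f(\bar x^t)\|^2+\frac{\delta L_f^2}{2n}\mathbb E\|x^t-Jx^t\|^2+\frac{L_f\delta^2\sigma^2}{2n}.$$

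Summing over $t<T$ and substituting the bound on $\Xi$ completes the proof. ∎
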